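# Linear Convergence of Mirror Descent in Matrix Sensing with Sample Complexity Linear in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly, and how accurately, mirror descent on the unregularized empirical risk recovers a rank-$r$ matrix with at most $d$ rows and columns. Wu and Rebeschini showed that its limit has error of order $1/\log(1/\beta)$, where $\beta$ is the mirror map parameter or the initialization size. They asked for convergence rates and a polynomial dependence on $\beta$ at a sample complexity linear in $r$. We obtain both under their restricted isometry assumption, and show that this assumption permits only a $1/t$ rate over a horizon of order $1/\beta$. Our main result is that Gaussian measurements give a much faster rate. With $m\gtrsim\theta^{-2}rd\log(e\kappa)$ measurements, where $\kappa$ is the condition number, mirror descent with the spectral hypentropy converges linearly from its initialization to an error of order $\beta^{1-\theta}$, and remains there. This trade-off between $m$ and $\theta$ is optimal up to the factor $\log(e\kappa)$.

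## 1 Introduction

In matrix sensing, a matrix $X^\star\in\mathbb R^{n\times n'}$ of rank $r$ is to be reconstructed from measurements $y_i=\langle A_i,X^\star\rangle$, $i=1,\dots,m$. With $d=\max\{n,n'\}$, nuclear norm minimization succeeds from the optimal order of $rd$ Gaussian measurements [RFP10, CP11].

Iterative methods that impose the rank explicitly are now known to match this dependence on $r$. Stöger and Zhu [SZ24] proved linear convergence of spectrally initialized factorized gradient descent from order $\kappa^2rd$ Gaussian measurements, where $\kappa$ is the condition number of $X^\star$. Related results hold for scaled gradient descent [LH26] and Riemannian Gauss–Newton [WCXY26].

Implicit regularization uses neither a penalty nor a rank constraint. Following [GWBNS17], fast recovery by overparametrized gradient descent was established in [LMZ18, SS21, SSX23]. The sample sizes in these results are quadratic in $r$. For rectangular matrices, [SSX23] requires $m\gtrsim\kappa^6r^2d$ and an initialization exponentially small in $\kappa$.

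Wu and Rebeschini [WR21] reached a sample size linear in $r$ using mirror descent. Their estimation bound concerns only the limit and decays as $1/\log(1/\beta)$. They left open whether convergence rates and a polynomial dependence on $\beta$ are possible at this sample size.

Later work addresses related questions. For vectors, the error of the limit is polynomial in $\beta$ [WAH23], and Matt and Stöger [MS25] identified its exponent through a null space constant. For matrices, [AGPH26] proves linear convergence to the limit at a rate governed by the largest curvature of the mirror map. For the hypentropy this curvature is at least $1/\beta$, so the resulting iteration bound is at least of that order. The trajectory of mirror flow in the limit of vanishing initialization is studied in [BP26].

### 1.1 Our contributions

We answer the question of [WR21] for both of their algorithms. Under a null space condition, we bound the error of every iterate by a term of order $\log(1/\beta)/t$ plus a power of $\beta$ (Theorem 1). This covers their restricted isometry assumption, with no dependence on $\kappa$, as well as matrix completion. Restricted isometry alone does not allow a substantially faster rate, even when $\kappa=1$ (Proposition 3).

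Our main result, Theorem 4, gives global linear convergence from order $rd\log(e\kappa)$ Gaussian measurements. The number of iterations is polylogarithmic in $d$ and in the inverse accuracy, and no early stopping is needed. Proposition 5 shows that the dependence of the final error on the sample size is essentially optimal.

The analysis treats mirror descent as gradient descent on a dual function, as is standard for linearized Bregman iterations [Y10, LY13]. Rates in terms of dual certificates appear in iterative regularization [MMRV21], and our energy estimate is a discrete form of a classical one for convex gradient flows [B73]. We also use leave-one-out sequences, following [MWCC18, SZ24]. The new step is a stability estimate for these sequences that depends on the length of the dual trajectory instead of the elapsed time.

## 2 Background

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the nuclear, Frobenius and spectral norms, and $\|\cdot\|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants. Assume $n\le n'=d$, and put
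$$\mathcal AX=m^{-1/2}(\langle A_i,X\rangle)_{i\le m},\qquad f(X)=\tfrac12\|\mathcal A(X-X^\star)\|^2 .$$
Mirror descent is the recursion
$$\nabla\Phi(X_{t+1})=\nabla\Phi(X_t)-\eta\nabla f(X_t).\tag{1}$$
We consider the two versions in [WR21], each on a matrix space $\mathbb M$.

* **Rectangular case.** Here $\mathbb M=\mathbb R^{n\times n'}$, $X_0=0$, and $\Phi$ is the spectral hypentropy [GHS20],
$$\Phi(X)=\sum_i\Big(\sigma_i(X)\operatorname{arcsinh}(\sigma_i(X)/\beta)-\sqrt{\sigma_i(X)^2+\beta^2}\Big).$$
* **Positive semidefinite case.** Here $\mathbb M$ is the space of symmetric $n\times n$ matrices, $A_i\in\mathbb M$, $X^\star\succeq0$, $X_0=\beta I$, and $\Phi(X)=\operatorname{tr}(X\log X-X)$.

Statements apply to both cases unless indicated otherwise.

Let $X^\star=U\Sigma V^\top=\sum_{i\le r}\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_r>0$. For $H\in\mathbb M$, set
$$H^\perp=(I-UU^\top)H(I-VV^\top),\qquad H^\parallel=H-H^\perp .$$
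Finally, let $M=\max\{\|\mathcal AH\|:H\in\mathbb M,\ \|H\|_*\le1\}$ and
$$L=\log(1+2\sigma_1/\beta),\qquad \varepsilon_\theta=d\beta e^{\theta L}=d\beta^{1-\theta}(\beta+2\sigma_1)^\theta .$$

## 3 Algorithmic regularization along the trajectory

Our deterministic result uses the following form of the robust null space property.

**Definition 1 (Null space condition).** The map $\mathcal A$ satisfies the null space condition with constants $\rho\in[0,1)$ and $\gamma,a,b\ge0$ if, for all $H\in\mathbb M$ and $j\le r$,
$$\Big|\sum_{i\le j}u_i^\top Hv_i\Big|\le\gamma\|\mathcal AH\|+\rho\|H^\perp\|_*,\qquad \|H\|_F\le a\|\mathcal AH\|+b\|H^\perp\|_* .\tag{2}$$

**Theorem 1.** *Assume (2), and let $0<\eta\le(12M^2\max\{\|X^\star\|_*,d^2\beta\})^{-1}$. For all $t\ge2$ and $\theta\ge\rho+1/L$,*
$$\|X_t-X^\star\|_F\le\Big(2a+\frac{b\gamma}{\theta-\rho}\Big)\frac{\gamma L}{\eta t}+2(aM+b)\varepsilon_\theta,\tag{3}$$
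$$f(X_t)\le\frac{2\gamma^2L^2}{(\eta t)^2}+\frac{4\varepsilon_\rho}{\eta t}.\tag{4}$$

*Proof sketch.* By duality, (2) provides a vector of norm at most $\gamma L$ that minimizes the dual function up to $\varepsilon_\rho$. Comparing the dual iterates with this vector bounds the residual. Perturbing the comparison point in a direction aligned with $X_t^\perp$ bounds $\|X_t^\perp\|_*$. The full proof is in Appendix B.1.

**On the dependence on $\beta$.** Taking $\theta=\rho+1/L$ shows that the limiting error is $O(\beta^{1-\rho})$. This is the matrix counterpart of the rate in [MS25]. The bound (4) also sharpens the $O(L/t)$ risk bound in Theorems 1 and 2 of [WR21]: the coefficient of $1/t$ now vanishes polynomially as $\beta\to0$.

## 4 The estimation problem

### 4.1 Matrix sensing under restricted isometry

**Definition 2 (Restricted isometry [RFP10]).** The map $\mathcal A$ satisfies $(k,0.1)$-RIP if $0.9\|H\|_F\le\|\mathcal AH\|\le1.1\|H\|_F$ for all $H\in\mathbb M$ of rank at most $k$.

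**Corollary 2.** *Assume $(5k,0.1)$-RIP for an integer $k\ge r$. Let $\beta\le\|X^\star\|_*/d^2$, $\eta\le1/(15\|X^\star\|_*)$ and $\theta=\frac34\sqrt{r/k}$. For all $t\ge2$,*
$$\|X_t-X^\star\|_F\le\frac{C\sqrt r\,L}{\eta t}+Cd\beta^{1-\theta}\sigma_1^\theta .$$

The choice $k=r$ is the isometry assumption of Theorem 3 in [WR21], and it gives a limiting error $O(\beta^{1/4})$. Relative accuracy $\epsilon$ then takes $O(r\epsilon^{-1}\log(d/\epsilon))$ iterations, with $\beta/\sigma_1$ polynomial in $\epsilon/d$. Under this assumption the rate $1/t$ does occur.

**Proposition 3.** *In the rectangular case, let $r\ge400$, $n=n'>r$ and $X^\star=\operatorname{diag}(I_r,0)$. There is a map $\mathcal A$ satisfying $(n,0.1)$-RIP such that, for all $\beta,\eta$ allowed in Corollary 2,*
$$\|X_t-X^\star\|_F\ge\frac1{140\,\eta t}\qquad\text{whenever }1\le\eta t\le\frac1{100\beta}.$$

### 4.2 Matrix sensing with Gaussian measurements

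Now fix $X^\star$ and let the $A_i$ be independent standard Gaussian elements of $\mathbb M$. In the positive semidefinite case this means $A_i=(B_i+B_i^\top)/2$, where $B_i$ has i.i.d. $\mathcal N(0,1)$ entries.

Put $\varsigma=\sigma_r$ in the rectangular case and $\varsigma=\sigma_r/(3\sqrt r)$ in the positive semidefinite case. Let $\kappa=\sigma_1/\varsigma$.

**Theorem 4 (Main result).** *Let $\theta\in(0,1/2]$, and fix parameters satisfying*
$$m\ge C\theta^{-2}rd\log(e\kappa),\qquad 0<\beta\le\frac{c\,\sigma_1}{(d\kappa)^3},\qquad 0<\eta\le\frac1{15\|X^\star\|_*}.$$
*With probability at least $1-Ce^{-d}$, simultaneously for all $t\ge0$,*
$$\|X_t-X^\star\|_F\le3\|X^\star\|_F\exp\Big(-\frac{\eta\varsigma t}{45L}\Big)+Cd\beta^{1-\theta}\sigma_1^\theta .\tag{5}$$

*Proof sketch.* The slow rate in Proposition 3 is caused by a spurious singular value that first grows and then decays slowly. In the absence of spurious singular values, the residual halves every $O(L/(\eta\varsigma))$ steps, and the dual trajectory has length $O(L\sqrt{r\log(e\kappa)})$.

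To exclude a spurious direction $u$ orthogonal to $U$, we run the algorithm again with that direction deleted. The second run is independent of the vectors $u^\top A_i$. One summation by parts bounds the distance between the dual trajectories in terms of the accumulated difference of the primal iterates. A second shows that this accumulated difference has small effective rank, so that restricted isometry controls it. The full proof is in Appendix B.4.

The next result shows that the exponent in (5) has the correct form.

**Proposition 5.** *In the rectangular case, let $Crd\le m\le nn'/100$. With probability at least $1-Ce^{-d}$, for every $\beta$ with $\beta e^{L/2}\le\sigma_r$, every step size and every $t$,*
$$\|X_t-X^\star\|_F\ge\beta\sinh\Big(\frac L3\sqrt{\frac{rd}m}\Big).$$

**Sample complexity.** In this range of $m$, an error $O(\beta^{1-\theta})$ as $\beta\to0$ requires $m\ge rd/(9\theta^2)$, whatever the stopping rule. Corollary 2 attains this order at rate $1/t$. Theorem 4 attains it at a linear rate, up to the factor $\log(e\kappa)$. For fixed $\theta$, neither sample size depends on $\beta$ or on the target accuracy.

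**Convergence speed.** In the rectangular case, take $\theta=1/2$, the largest permitted step size, and $\beta=c\sigma_1\min\{(d\kappa)^{-3},(\epsilon/d)^2\}$ with $\epsilon\le1/2$. The relative error is then at most $\epsilon$ from iteration
$$O\Big(\frac{\|X^\star\|_*}{\sigma_r}\log\frac{d\kappa}{\epsilon}\,\log\frac1\epsilon\Big)$$
onward.

### 4.3 Matrix completion

Let $n=n'\ge2$, and observe each entry independently with probability $p$. We use the hypentropy and the normalization $\mathcal AX=p^{-1/2}(X_{ij})_{(i,j)\in\Omega}$, where $\Omega$ is the observed set. The normalization only rescales the step size.

**Corollary 6.** *Suppose that every row of $U$ and $V$ has squared norm at most $\mu r/n$, and that $p\ge C\mu r\log^2(2n)/n$. Let $\beta\le\|X^\star\|_*/n^2$ and $\eta=p/(12\|X^\star\|_*)$. With probability at least $1-Cn^{-2}$, for all $t\ge2$,*
$$\|X_t-X^\star\|_F\le\frac{Cn}{\sqrt p}\Big(\frac{L\|X^\star\|_*}{t}+\beta^{1/5}\sigma_1^{4/5}\Big).$$

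## 5 Conclusion

At a sample complexity linear in the rank, mirror descent reaches an error polynomial in $\beta$. It does so at rate $1/t$ under restricted isometry and at a linear rate under Gaussian measurements.

We do not know whether the factor $\log(e\kappa)$ in Theorem 4 is necessary, or whether the factor $\sqrt r$ in $\varsigma$ is necessary in the positive semidefinite case. Noisy measurements and linear convergence in matrix completion are not treated here.

# Appendix

Appendix A puts both algorithms in a common dual form. Appendix B contains the proofs. The deterministic arguments use $d$ only as an upper bound on $n$ and $n'$.

## A Mirror maps and the dual iteration

In the rectangular case, put
$$\widehat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad\beta_0=\frac\beta2,\quad\phi(z)=\beta\sinh z,\quad p_i=\frac1{\sqrt2}\binom{u_i}{v_i}.$$
In the positive semidefinite case, put $\widehat Z=Z$, $\beta_0=\beta$, $\phi(z)=\beta e^z$ and $p_i=u_i$. In both cases $p_i^\top\widehat Zp_i=u_i^\top Zv_i$, and $\beta_0$ times the order of $\widehat Z$ is at most $d\beta$. Define
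$$\Psi(Z)=\beta_0\operatorname{tr}e^{\widehat Z},\quad S=\nabla\Psi,\quad G(Z)=\Psi(Z)-\langle Z,X^\star\rangle,\quad g(w)=G(\mathcal A^*w).$$
Then $\widehat{S(Z)}=\phi(\widehat Z)$ and $\nabla\Phi(S(Z))=Z+\nabla\Phi(X_0)$. Hence (1) reads
$$X_t=S(Z_t),\quad Z_t=\mathcal A^*w_t,\quad w_0=0,\quad w_{t+1}=w_t-\eta\xi_t,\tag{6}$$
where $\xi_t=\mathcal A(X_t-X^\star)=\nabla g(w_t)$.

Define $\ell_i$ by $\phi(\ell_i)-\phi(0)=\sigma_i$, so that $L\ge\ell_1\ge\dots\ge\ell_r>0$. Put $Z^\star=\sum_i\ell_iu_iv_i^\top$.

**Lemma 7.** *For all $Z,H\in\mathbb M$:*

1. *$\|S(Z)\|_*\le\Psi(Z)\le d\beta e^{\|Z\|_2}$ and $\Psi(Z+H)\le e^{\|H\|_2}\Psi(Z)$.*
2. *$0\le\nabla^2\Psi(Z)[H,H]\le\Psi(Z)\|H\|_2^2$.*
3. *If $N=N^\perp$, then $S(Z^\star+N)=X^\star+S(N)$ and $G(Z^\star+N)\le\inf G+d\beta e^{\|N\|_2}$.*

*Proof.* Part 1 follows from the definitions and Weyl's inequality.

In an eigenbasis of $\widehat Z$, with eigenvalues $z_i$, the Hessian equals $\beta_0\sum_{ij}\frac{e^{z_i}-e^{z_j}}{z_i-z_j}\widehat H_{ij}^2$. Each divided difference lies between $0$ and $(e^{z_i}+e^{z_j})/2$, which gives part 2.

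The identity in part 3 follows from the block structure of $Z^\star+N$. For the inequality, Jensen's inequality gives $p_i^\top e^{\widehat Z}p_i\ge\exp(p_i^\top\widehat Zp_i)$. Thus, for every $Z$,
$$G(Z)\ge\sum_{i\le r}\min_z(\beta_0e^z-\sigma_iz)=\sum_{i\le r}\Big(\sigma_i-\sigma_i\log\frac{\sigma_i}{\beta_0}\Big).$$
On the other hand, the block structure gives
$$G(Z^\star+N)\le\sum_{i\le r}(\sigma_i+\beta-\sigma_i\ell_i)+(d-r)\beta e^{\|N\|_2}.$$
Since $\ell_i\ge\log(\sigma_i/\beta_0)$, the claim follows. ∎

## B Proofs

### B.1 Proof of Theorem 1

Put $R=6\max\{\|X^\star\|_*,d^2\beta\}$. The step size condition is $2\eta M^2R\le1$, and the next two lemmas need no other assumption on $\mathcal A$.

**Lemma 8.** *For all $t$, we have $\Psi(Z_t)\le R$ and*
$$\|Z_{t+1}-Z_t\|_2\le1,\qquad\|\xi_{t+1}\|\le\|\xi_t\|,\qquad g(w_{t+1})\le g(w_t)-\tfrac\eta2\|\xi_t\|^2.\tag{7}$$

*Proof.* Suppose $\Psi(Z_t)\le R$. Then $\|Z_{t+1}-Z_t\|_2\le\eta M^2(R+R/6)\le7/12<\log2$. By Lemma 7, $0\preceq\nabla^2g\preceq2RM^2I\preceq I/\eta$ on the segment $[w_t,w_{t+1}]$. This gives the descent inequality. It also gives monotonicity, since $\xi_{t+1}=(I-\eta\bar H)\xi_t$ with $\bar H$ the average Hessian on the segment.

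We prove $\Psi(Z_t)\le R$ by induction, starting from $\Psi(0)\le d\beta$. Applying (7) at earlier times,
$$\langle Z_t,X_t-X^\star\rangle=\langle w_t,\xi_t\rangle\le\eta\sum_{s<t}\|\xi_s\|^2\le2\big(\Psi(0)-\Psi(Z_t)+\langle Z_t,X^\star\rangle\big).$$
Suppose $\Psi(Z_t)>R$, and put $\Lambda=\log\operatorname{tr}e^{\widehat Z_t}>2\log(2d)$. The display gives $\langle Z_t,X_t\rangle\le3\langle Z_t,X^\star\rangle\le3\Lambda\|X^\star\|_*$.

Let $z_j$ be the eigenvalues of $\widehat Z_t$. The probability vector $(e^{z_j-\Lambda})_j$ has entropy at most $\log(2d)$, so
$$\langle Z_t,X_t\rangle=\beta_0\sum_jz_je^{z_j}\ge\Psi(Z_t)(\Lambda-\log(2d))\ge\Psi(Z_t)\Lambda/2 .$$
Hence $\Psi(Z_t)\le6\|X^\star\|_*$, a contradiction. ∎

Call $\bar w$ an *$\varepsilon$-certificate* if $\mathcal A^*\bar w=Z^\star+N$ with $N=N^\perp$ and $d\beta e^{\|N\|_2}\le\varepsilon$.

**Lemma 9.** *Let $\bar w$ be an $\varepsilon$-certificate. For $t\ge s$, put $D=\|w_s-\bar w\|$ and $h=\eta(t-s)$. Then*
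$$\eta^2\sum_{j=s}^{t-1}(j-s)\|\xi_j\|^2+\|w_t-\bar w\|^2\le D^2+2h\varepsilon.\tag{8}$$
*If $t\ge s+2$, the first term on the left is at least $h^2\|\xi_t\|^2/4$, and for every $\lambda>0$,*
$$\|\xi_t\|\le\frac{2D}h+2M\varepsilon,\qquad\lambda\|X_t^\perp\|_*\le\frac{D^2}h+(e^\lambda+2)\varepsilon.\tag{9}$$

*Proof.* Write $g_j=g(w_j)-g(\bar w)$. By (7) and convexity,
$$2\eta g_{j+1}\le2\eta\langle\xi_j,w_j-\bar w\rangle-\eta^2\|\xi_j\|^2=\|w_j-\bar w\|^2-\|w_{j+1}-\bar w\|^2 .$$
Summing, and using $g_i\ge g_t+\frac\eta2\sum_{j=i}^{t-1}\|\xi_j\|^2$, we get
$$\eta^2\sum_{j=s}^{t-1}(j-s)\|\xi_j\|^2+2hg_t+\|w_t-\bar w\|^2\le D^2.\tag{10}$$
Lemma 7 gives $g_t\ge-\varepsilon$, which proves (8). The lower bound on the first term follows from the monotonicity of $\|\xi_j\|$.

Lemma 7 also gives $\|\nabla g(\bar w)\|=\|\mathcal AS(N)\|\le M\varepsilon$, so $g_t\ge-M\varepsilon\|w_t-\bar w\|$. The last two terms on the left of (10) therefore sum to at least $-(hM\varepsilon)^2$. This proves the first bound in (9).

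For the second, choose $K=K^\perp\in\mathbb M$ with $\|K\|_2\le1$ and $\langle K,X_t\rangle=\|X_t^\perp\|_*$. Set $\widetilde Z=Z^\star+N+\lambda K$. By convexity and Lemma 7,
$$\langle\xi_t,\bar w-w_t\rangle+\lambda\|X_t^\perp\|_*=\langle\nabla G(Z_t),\widetilde Z-Z_t\rangle\le G(\widetilde Z)-G(Z_t)\le e^\lambda\varepsilon .$$
Finally, $h\|\xi_t\|\|w_t-\bar w\|\le h^2\|\xi_t\|^2/4+\|w_t-\bar w\|^2\le D^2+2h\varepsilon$. ∎

We obtain certificates from the following duality fact.

**(D)** If $\langle E,H\rangle\le\gamma'\|\mathcal AH\|+\rho'\|H^\perp\|_*$ for all $H\in\mathbb M$, then $\mathcal A^*v=E+N$ for some $v$ with $\|v\|\le\gamma'$ and some $N=N^\perp$ with $\|N\|_2\le\rho'$.

Indeed, the right side of the hypothesis is the support function of the compact convex set of all such matrices $\mathcal A^*v-N$.

*Proof of Theorem 1.* With $\ell_{r+1}=0$, we have $Z^\star=\sum_j(\ell_j-\ell_{j+1})\sum_{i\le j}u_iv_i^\top$. The coefficients are nonnegative and sum to at most $L$. Thus (2) and (D) give an $\varepsilon_\rho$-certificate of norm at most $\gamma L$.

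Apply Lemma 9 with $s=0$. Inequality (8) gives (4). With $\lambda=(\theta-\rho)L\ge1$, (9) gives
$$\|\xi_t\|\le\frac{2\gamma L}{\eta t}+2M\varepsilon_\theta,\qquad\|X_t^\perp\|_*\le\frac{\gamma^2L}{(\theta-\rho)\eta t}+2\varepsilon_\theta .$$
The second inequality of (2), applied to $X_t-X^\star$, now gives (3). ∎

### B.2 Proof of Corollary 2

Assume $(5k,0.1)$-RIP. Testing $\mathcal A^*w$ against matrices of rank at most $2r$ shows that
$$M\le1.1,\qquad\|(\mathcal A^*w)^\parallel\|_F\le1.1\|w\|,\qquad\sum_{i\le2r}\sigma_i(\mathcal A^*w)^2\le1.21\|w\|^2.\tag{11}$$

As in [RFP10], split $H^\perp$ into blocks $H_1,H_2,\dots$ of $3k$ singular values each, in decreasing order. Then $\sum_{j\ge2}\|H_j\|_F\le\|H^\perp\|_*/\sqrt{3k}$. The matrix $H^\parallel+H_1$ has rank at most $5k$, so
$$0.9\|H^\parallel+H_1\|_F\le\|\mathcal AH\|+1.1\|H^\perp\|_*/\sqrt{3k}.$$
Consequently,
$$\|H^\parallel\|_F\le1.12\|\mathcal AH\|+\frac{0.71}{\sqrt k}\|H^\perp\|_*,\qquad\|H\|_F\le1.12\|\mathcal AH\|+\frac{1.3}{\sqrt k}\|H^\perp\|_*.\tag{12}$$
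Hence (2) holds with $\rho=0.71\sqrt{r/k}$, $\gamma=1.12\sqrt r$, $a=1.12$ and $b=1.3/\sqrt k$. Apply Theorem 1 with $\frac34\sqrt{r/k}+1/L$ in place of $\theta$. ∎

### B.3 Proof of Proposition 3

Let $E=X^\star/\sqrt r$ and $F=e_{r+1}e_{r+1}^\top$. Choose $\mathcal A$ so that
$$\mathcal A^*\mathcal AH=H+\frac2{\sqrt r}\big(\langle E,H\rangle F+\langle F,H\rangle E\big).$$
The eigenvalues of this operator lie in $[0.9,1.1]$, so RIP holds.

By induction, $Z_t=z_tX^\star+z_t'F$ and $X_t=x_tX^\star+x_t'F$, where $x_t=\phi(z_t)$, $x'_t=\phi(z'_t)$ and
$$z_{t+1}=z_t-\eta(x_t-1+2x_t'/r),\qquad z'_{t+1}=z'_t-\eta\big(x_t'+2(x_t-1)\big).$$
Thus $Q_t=2z_t-z_t'$ satisfies $Q_0=0$ and $Q_{t+1}=Q_t+\eta(1-4/r)x_t'$.

Monotonicity of the residual gives $\|X_t-X^\star\|_F\le2\sqrt r$. Therefore $\eta|x_t'|\le1$ and $x_t\le3$, and hence $e^{z_t}\le7/\beta$. Since $x_t'\le\beta e^{z_t'}/2$,
$$e^{Q_{t+1}}\le e^{Q_t}\big(1+\eta\beta e^{z_t'}\big)=e^{Q_t}+\eta\beta e^{2z_t}\le e^{Q_t}+49\eta/\beta .$$
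So $e^{Q_t}\le50\eta t/\beta$ when $\eta t\ge1$.

If $x_t<1/2$, the error exceeds $\sqrt r/2$ and we are done. Otherwise $e^{z_t}\ge1/\beta$, so $e^{z_t'}=e^{2z_t-Q_t}\ge1/(50\beta\eta t)\ge2$. It follows that $x_t'\ge\frac38\beta e^{z_t'}\ge1/(140\eta t)$. ∎

### B.4 Proof of Theorem 4

For a large absolute constant $C_0$, put
$$k=\lceil C_0\theta^{-2}r\log(e\kappa)\rceil,\quad\delta=\sqrt{\frac{r\log(e\kappa)}k},\quad q=\Big\lceil\frac{30L}{\eta\varsigma}\Big\rceil,\quad T=2q\lceil2L\rceil .$$
Then $\delta\le\theta/\sqrt{C_0}$, and we may assume $\delta\le1/24$. The constants $C$ in the steps below do not depend on $C_0$.

For $c$ small, $L\ge100$, $q\le31L/(\eta\varsigma)$ and $\eta T\le186L^2/\varsigma$. The assumption on $\beta$ gives $d\kappa\le c^{1/3}e^{L/3}$, and hence $\varepsilon_{1/2}/\varsigma\le3d\kappa e^{-L/2}\le3c^{1/3}e^{-L/6}$. Decreasing $c$ if necessary, we obtain
$$\eta TL\,\varepsilon_{1/2}\le1,\qquad\varepsilon_{1/2}\le\varsigma .\tag{13}$$

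A Gaussian map satisfies $(5k,0.1)$-RIP with probability at least $1-Ce^{-cm}$ when $m\ge Ckd$ [CP11, Theorem 2.3]. The symmetric case follows by restriction to symmetric matrices. By the assumption on $m$, this event has probability at least $1-Ce^{-d}$.

Steps 1 and 3 are deterministic on this event. There, (11), (12) and Lemmas 8 and 9 apply, and $\|\xi_0\|\le1.2\|X^\star\|_F$. By (12) and (D), every $E=E^\parallel$ admits $v$ and $N=N^\perp$ with
$$\mathcal A^*v=E+N,\qquad\|v\|\le2\|E\|_F,\qquad\|N\|_2\le\|E\|_F/\sqrt k.\tag{14}$$

We measure spurious directions by $\omega(Z)=\|(I-UU^\top)Z\|_2$. This quantity bounds both $\sigma_{r+1}(Z)$ and $\|Z^\perp\|_2$.

**Step 1: Convergence in the absence of spurious directions.**

**Lemma 10.** *Let $\tau\le T$ and $\zeta\le L/4$, and suppose that $\omega(Z_s)\le\zeta$ for all $s\le\tau$. Put $\varepsilon=d\beta e^{\zeta+6\delta L}\le\varepsilon_{1/2}$. Then, for every $s\le\tau$:*

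1. *$\|X_s-X^\star\|_F\le1.12\|\xi_s\|+3\varepsilon$.*
2. *There is an $\varepsilon$-certificate within distance $(6L/\varsigma)(1.12\|\xi_s\|+4\varepsilon)$ of $w_s$.*
3. *$\|\xi_s\|\le2^{-\lfloor s/q\rfloor}\|\xi_0\|+8\varepsilon$.*

*Moreover,*
$$\eta\sum_{s<\tau}\|\xi_s\|\le CL\sqrt{r\log(e\kappa)}=C\delta\sqrt k\,L.\tag{15}$$

*Proof.* Applying (14) to $Z^\star$ gives an $\varepsilon$-certificate $\bar w_0$ of norm at most $2\sqrt rL$. By (8) and (13),
$$\eta^2\sum_{j<t}j\|\xi_j\|^2+\|w_t-\bar w_0\|^2\le5rL^2\qquad(t\le T).\tag{16}$$
So $\|w_t\|\le4.3\sqrt rL$, and (11) bounds both $\|Z_t\|_2$ and $\|Z_t^\parallel\|_F$ by $5\sqrt rL$.

*Part 1.* Since $\sigma_{r+1}(Z_s)\le\zeta$, the matrix $X_s$ is within nuclear distance $\varepsilon$ of a matrix of rank at most $r$. RIP then gives $\|X_s-X^\star\|_F\le(\|\xi_s\|+1.1\varepsilon)/0.9+\varepsilon$.

*Part 2.* Apply (14) to $E=Z^\star-Z_s^\parallel$, which has $\|E\|_F\le6\sqrt rL$. We get
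$$\mathcal A^*(w_s+v)=Z^\star+Z_s^\perp+N,\qquad\|Z_s^\perp+N\|_2\le\zeta+6\delta L .$$
Thus $w_s+v$ is an $\varepsilon$-certificate at distance at most $2\|E\|_F$ from $w_s$.

To bound $\|E\|_F$ more precisely, we claim that every eigenvalue $z$ of $\widehat Z_s$ and every $i\le r$ satisfy
$$|z-\ell_i|\le\frac{2L}\varsigma|\phi(z)-\phi(\ell_i)|.\tag{17}$$
For $z\ge0$, convexity of $\phi$ on $[0,\infty)$ shows that the slope of the chord is at least $\sigma_i/\ell_i$, which suffices.

For $z<0$, we have $|\phi(z)-\phi(\ell_i)|\ge\sigma_i$. This suffices in the positive semidefinite case, because $|z-\ell_i|\le6\sqrt rL$. It also suffices in the rectangular case when $z\ge-\ell_i$. In the remaining case, $z<-\ell_i$, use $\beta\sinh|z|\ge(\sigma_i/\ell_i)|z|$.

Now $p_i$ is an eigenvector of $\widehat Z^\star$ with eigenvalue $\ell_i$. Also, for every $H\in\mathbb M$,
$$\|H^\parallel\|_F^2\le\|U^\top H\|_F^2+\|HV\|_F^2=2\sum_i\|\widehat Hp_i\|^2\le2\|H\|_F^2 .$$
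Expanding $p_i$ in an eigenbasis of $\widehat Z_s$ and using (17), we find
$$\|E\|_F^2\le\frac{8L^2}{\varsigma^2}\sum_i\big\|\big(\phi(\widehat Z_s)-\phi(\widehat Z^\star)\big)p_i\big\|^2\le\frac{8L^2}{\varsigma^2}\|X_s-S(Z^\star)\|_F^2 .$$
Since $\|S(Z^\star)-X^\star\|_F\le d\beta\le\varepsilon$, part 2 follows from part 1.

*Part 3.* By part 2 and (9),
$$\|\xi_{s+q}\|\le0.4(1.12\|\xi_s\|+4\varepsilon)+2.2\varepsilon\le\tfrac12\|\xi_s\|+4\varepsilon.\tag{18}$$
Iterate this and use monotonicity of the residual.

*Length.* Put $q_0=\lceil q/\kappa\rceil$ and split the sum in (15) into three ranges.

* The times $s<q_0$ contribute at most $\eta q_0\|\xi_0\|\le C\sqrt rL$, because $\eta q_0\le32L/\sigma_1$.
* By Cauchy–Schwarz and (16), the times $q_0\le s<q$ contribute at most $\big(5rL^2\sum_{s=q_0}^{q-1}1/s\big)^{1/2}\le L\sqrt{5r\log(e\kappa)}$.
* By (18), the times $q\le s<\tau$ contribute at most $2\eta q\|\xi_q\|+8\eta T\varepsilon$. This is at most $C\sqrt rL$, by (13) and the consequence $(\eta q\|\xi_q\|)^2\le20rL^2$ of (16). ∎

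**Step 2: Leave-one-out sequences.**

If $r=n$, then $\omega\equiv0$ and we may pass directly to Step 5. Otherwise, let $\mathcal N$ be a $1/2$-net of the unit sphere of $\operatorname{range}(U)^\perp$ with at most $5^d$ points.

For $u\in\mathcal N$, let $\mathbb M_u=\{H\in\mathbb M:u^\top H=0\}$, and let $\Pi_u$ be the orthogonal projection onto it. This space contains $X^\star$. It is a copy of $\mathbb R^{(n-1)\times n'}$, or of the symmetric matrices of order $n-1$.

Run (6) on $\mathbb M_u$ with the restriction of $\mathcal A$, and denote the resulting sequences by $w_t'$, $\xi_t'$, $Z_t'=\Pi_u\mathcal A^*w_t'$ and $X_t'$. The restriction inherits RIP, so Lemmas 8–10 apply to this run. Viewed in $\mathbb M$,
$$S(Z_t')=X_t'+B,$$
where $B=0$ in the rectangular case and $B=\beta uu^\top$ in the positive semidefinite case.

Let $\tau_0$ be the first time at which $\omega(Z_t)>L/5$, and let $\tau_u$ be the first time at which $\omega(Z_t')>L/5$. Cap both at $T$. By (7), each run satisfies $\omega\le L/5+1\le L/4$ up to and including its own stopping time. On the RIP event, (15) therefore holds for each run up to that time.

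Define
$$\Gamma=(I-\Pi_u)\mathcal A^*,\qquad\Xi_t=\Gamma w_t',\qquad\nu_u=\sum_{s<\tau_u}\|\Xi_{s+1}-\Xi_s\|_F .$$
The map $\Gamma$ takes values in a space of dimension at most $d$. In orthonormal coordinates it has i.i.d. $\mathcal N(0,1/m)$ entries. It is independent of $\mathcal A|_{\mathbb M_u}$, which determines both $(w_t')$ and $\tau_u$.

Condition only on $\mathcal A|_{\mathbb M_u}$, and let $l_u=\sum_{s<\tau_u}\|w_{s+1}'-w_s'\|$. Then $\nu_u$ has mean at most $l_u\sqrt{d/m}$ and is an $l_u$-Lipschitz function of $\Gamma$ in the Frobenius norm. By Gaussian concentration, $\nu_u\le4l_u\sqrt{d/m}$ except with probability $e^{-9d/2}$.

Take a union bound over $\mathcal N$ and intersect with the RIP event. By (15) and $m\ge kd$, with probability at least $1-Ce^{-d}$ both RIP and
$$\nu:=\max_{u\in\mathcal N}\nu_u\le C\delta L\tag{19}$$
hold. We work on this event from now on.

**Step 3: Stability.**

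Let $\tau=\min\{\tau_0,\min_u\tau_u\}$ and fix $u\in\mathcal N$. We show that
$$\|Z_t-Z_t'\|_2\le15\nu+2\qquad(t\le\tau).\tag{20}$$
Put
$$Y_t=\eta\sum_{s<t}(X_s'-X_s),\qquad\Delta_t=w_t-w_t'=\mathcal AY_t,$$
and let $x=\max_{t\le\tau}\|\Delta_t\|$ and $y=\max_{t\le\tau}\|Y_t\|_F$. Note that
$$\mathcal A^*\Delta_t=Z_t-Z_t'-\Xi_t.\tag{21}$$

*Bounding $x$ in terms of $y$.* Let $J_s=\langle Z_s-Z_s',S(Z_s)-S(Z_s')\rangle$. By Lemma 8 and convexity, $\Psi\le R+\beta\le2R$ on the segment from $Z_s'$ to $Z_s$. Cauchy–Schwarz for the average Hessian on this segment, together with Lemma 7, gives $\langle S(Z_s)-S(Z_s'),H\rangle^2\le2RJ_s\|H\|_2^2$ for all $H\in\mathbb M$. Hence $\|S(Z_s)-S(Z_s')\|_*^2\le2RJ_s$, and
$$\eta^2\|\mathcal A(X_s-X_s')\|^2\le2\eta^2M^2(2RJ_s+\beta^2)\le2\eta J_s+\eta\beta .$$
For $s\le\tau$ we also have $|\langle Z_s-Z_s',B\rangle|\le\beta\,\omega(Z_s)\le\beta L/4$.

Expand the square of $\Delta_{s+1}=\Delta_s-\eta\mathcal A(X_s-X_s')$ using (21). The terms in $J_s$ cancel, leaving
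$$\|\Delta_{s+1}\|^2-\|\Delta_s\|^2\le2\langle\Xi_s,Y_s-Y_{s+1}\rangle+\eta\beta L .$$
Since $\Xi_0=0$, summation by parts gives, for $t\le\tau$,
$$\sum_{s<t}\langle\Xi_s,Y_s-Y_{s+1}\rangle=\sum_{s=1}^{t-1}\langle\Xi_s-\Xi_{s-1},Y_s-Y_t\rangle\le2\nu y .$$
With (13), we conclude that
$$x^2\le4\nu y+1.\tag{22}$$

*Bounding $y$ in terms of $x$.* Let $\chi$ be the even function that vanishes on $[0,L/4]$, equals $1$ on $[L/2,\infty)$, and is affine in between. Put $P_s=\chi(\widehat Z_s)$ and $P_s'=\chi(\widehat Z_s')$. For $s\le\tau$, these matrices lie between $0$ and $I$ and have rank at most $2r$. Since $|(1-\chi)\phi|\le\beta_0e^{L/2}$,
$$\|(I-P_s)\widehat X_s\|_*\le\varepsilon_{1/2},\qquad\|\widehat X_s'(I-P_s')\|_*\le\varepsilon_{1/2}.\tag{23}$$
For the second bound, note that subtracting $B$ from $S(Z'_s)$ at most sets one eigenvalue to zero.

We next bound the increments of $P_s$. Write $P_{s+1}-P_s$ and $\widehat Z_{s+1}-\widehat Z_s$ using an eigenbasis of $\widehat Z_{s+1}$ on the left and an eigenbasis of $\widehat Z_s$ on the right. Their entries are $(\chi(a_i)-\chi(b_j))o_{ij}$ and $(a_i-b_j)o_{ij}$, where $a_i,b_j$ are the eigenvalues and $o_{ij}$ are the inner products of the eigenvectors.

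The first matrix is supported on the union of $2r$ rows and $2r$ columns, and $\chi$ is $(4/L)$-Lipschitz. By (11), for $s<\tau$,
$$\|P_{s+1}-P_s\|_F^2\le\frac{32}{L^2}\sum_{i\le2r}\sigma_i(\widehat Z_{s+1}-\widehat Z_s)^2\le\frac{81\eta^2\|\xi_s\|^2}{L^2}.$$
The same argument applies to $P_s'$. By (15),
$$\sum_{s<\tau}\big(\|P_{s+1}-P_s\|_F+\|P'_{s+1}-P'_s\|_F\big)\le C\delta\sqrt k.\tag{24}$$

Let $K_s=(I-P_s)\widehat Y_s(I-P_s')$. Then $K_0=0$ and
$$\begin{aligned}K_{s+1}-K_s={}&(P_s-P_{s+1})\widehat Y_{s+1}(I-P_{s+1}')+(I-P_s)\widehat Y_{s+1}(P_s'-P_{s+1}')\\&+\eta(I-P_s)(\widehat X_s'-\widehat X_s)(I-P_s').\end{aligned}$$
The nuclear norm of a product of two matrices is at most the product of their Frobenius norms. Summing, and using (23), (24) and (13), gives $\|K_t\|_*\le C\delta\sqrt k\,y+1$ for $t\le\tau$. In addition,
$$\|\widehat Y_t-K_t\|_*\le(\|P_t\|_F+\|P_t'\|_F)\|\widehat Y_t\|_F\le4\sqrt r\,y .$$
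Since $\sqrt r\le\delta\sqrt k$, it follows that $\|Y_t^\perp\|_*\le\|\widehat Y_t\|_*\le C\delta\sqrt k\,y+1$.

Now (12) and $\mathcal AY_t=\Delta_t$ give $y\le1.12x+C\delta y+1.3$. For $C_0$ large, this implies $y\le3(x+1)$.

Substituting in (22), we get $x^2-1\le12\nu(x+1)$, so $x\le12\nu+1$. By (21), $\|Z_t-Z_t'\|_2\le1.1x+\nu$, which proves (20).

**Step 4: No spurious direction appears before time $T$.**

Since $u^\top Z_t'=0$, the net property and (20) give, for $t\le\tau$,
$$\omega(Z_t)\le2\max_{u\in\mathcal N}\|u^\top Z_t\|\le30\nu+4 .$$
Applying (20) again, every auxiliary run satisfies $\omega(Z_t')\le45\nu+6$. By (19) and $L\ge100$, both bounds are at most $L/5$ when $C_0$ is large. No run has crossed its threshold at time $\tau$, and so $\tau=T$. We have shown that
$$\omega(Z_t)\le\zeta:=C\delta L+4\le L/5\qquad(t\le T).\tag{25}$$

**Step 5: The error bound.**

Apply Lemma 10 with $\tau=T$ and $\zeta$ as in (25). For $C_0$ large, $\zeta+6\delta L\le\theta L+4$, so $\varepsilon\le Cd\beta^{1-\theta}\sigma_1^\theta$. For $t\le T$, parts 1 and 3 give
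$$\|X_t-X^\star\|_F\le3\cdot2^{-t/q}\|X^\star\|_F+12\varepsilon .$$
This implies (5), since $q\le31L/(\eta\varsigma)$ and $31/\log2<45$.

For $t>T$, put $s=T/2$. Part 3 and monotonicity give
$$\|\xi_t\|\le\|\xi_s\|\le e^{-L}\|\xi_0\|+8\varepsilon\le9\varepsilon .$$
By part 2, there is an $\varepsilon$-certificate within distance $90L\varepsilon/\varsigma$ of $w_s$. Also $\eta(t-s)\ge60L^2/\varsigma$. Using (9) with $\lambda=1$, and then (13),
$$\|X_t^\perp\|_*\le135\varepsilon^2/\varsigma+5\varepsilon\le140\varepsilon .$$
By (12), $\|X_t-X^\star\|_F\le C\varepsilon$, which completes the proof. ∎

### B.5 Proof of Proposition 5

The smallest singular value of an $N\times m$ standard Gaussian matrix with $N\ge m$ is at least $\sqrt N-\sqrt m-s$ with probability at least $1-e^{-s^2/2}$ [DS01, Theorem II.13]. Take $N=nn'$ and $s=\sqrt m$. With probability at least $1-Ce^{-d}$, both (11) and
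$$\|\mathcal A^*w\|_F^2\ge0.64\,\frac{nn'}m\|w\|^2\qquad\text{for all }w$$
hold.

If the error exceeds $\sigma_r/2\ge\beta\sinh(L/2)$, there is nothing to prove. Otherwise $\sigma_r(X_t)\ge\sigma_r/2$, so $\sigma_r(Z_t)\ge L/2$, and (11) gives $\|w_t\|^2\ge rL^2/4.84$. Using (11) again, together with $nn'/m\ge100$,
$$n\,\sigma_{r+1}(Z_t)^2\ge\|Z_t\|_F^2-1.21\|w_t\|^2\ge0.6\,\frac{nn'}m\|w_t\|^2 .$$
Hence $\sigma_{r+1}(Z_t)\ge\frac L3\sqrt{rd/m}$. The claim follows from $\|X_t-X^\star\|_F\ge\sigma_{r+1}(X_t)=\beta\sinh\sigma_{r+1}(Z_t)$. ∎

### B.6 Proof of Corollary 6

We use the following result, established in the proof of Theorem 1 of [C15, Section 5]. Fix matrices $\widetilde U,\widetilde V$ with $r$ orthonormal columns that satisfy the stated incoherence condition, and define $\parallel$ and $\perp$ by their column spaces. Under the stated condition on $p$, with probability at least $1-Cn^{-3}$:

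* $\|\mathcal AH^\parallel\|^2\ge\frac12\|H^\parallel\|_F^2$ for all $H$;
* some $W$ supported on $\Omega$ satisfies $\|W^\parallel-\widetilde U\widetilde V^\top\|_F\le1/(4n)$ and $\|W^\perp\|_2\le1/2$.

Apply this result to each of the $r$ matrices $E_j=\sum_{i\le j}u_iv_i^\top-\sum_{i>j}u_iv_i^\top$ and take a union bound. These matrices have the same row and column spaces as $X^\star$.

The first property gives
$$\|H^\parallel\|_F\le\sqrt2\|\mathcal AH\|+\sqrt{2/p}\,\|H^\perp\|_*,$$
so we may take $a=\sqrt2$ and $b=3/\sqrt p$. The second gives $\|W\|_F\le2\sqrt n$. Since $pn\ge1$,
$$|\langle E_j,H\rangle|\le|\langle W,H\rangle|+\tfrac12\|H^\perp\|_*+\frac{\|H^\parallel\|_F}{4n}\le3\sqrt{pn}\,\|\mathcal AH\|+\tfrac34\|H^\perp\|_* .$$
As $\sum_{i\le j}u_iv_i^\top=(E_j+E_r)/2$, condition (2) holds with $\gamma=3\sqrt{pn}$ and $\rho=3/4$. Apply Theorem 1 with $M\le p^{-1/2}$ and $\theta=4/5+1/L$. ∎
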